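# Steering a Group of Linear Learners by a Common Schedule of Reinforcement

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the linear model of Estes and Suppes [4], a subject's response probabilities are determined by their initial values, by a learning parameter, and by the sequence of reinforcing events. The experimenter may choose that sequence freely. Theorem 7.1 of [4] shows one thing that the choice cannot accomplish: subjects who receive the same sequence have the same long-run response proportions, whatever their learning parameters. The theorem leaves open how closely such subjects are tied together on a single trial, and that is the question of this paper.

We consider $d$ subjects with $r$ response alternatives. Their learning parameters $\theta_1,\dots,\theta_d\in(0,1)$ are distinct and known to the experimenter, and all subjects receive the same reinforcing event on each trial. We say that a class of schedules *steers* the group if the response probabilities it can produce, in the limit of a long series, fill some open subset of the $(r-1)d$-dimensional space in which they lie. Each probability of each subject can then be set independently, within some range. The controlling quantity is

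$$\Gamma=\sum_{j=1}^d\log\frac1{1-\theta_j},$$

the rate at which the group as a whole forgets. A count of sequences shows that steering is impossible unless the schedule carries information at least this fast for each response controlled. We prove two converses. Both hold for **every number of subjects and every choice of distinct learning parameters**.

*Rare reinforcement.* Fix $r$, and suppose that all responses but one may be reinforced with frequency at most $\rho$. As $\Gamma\to0$, the critical frequency for steering is

$$\rho^*=(1+o(1))\,\frac{\Gamma}{\log(1/\Gamma)},$$

uniformly in $d$ and in the individual parameters (Theorem 6.2). Here the counting bound is asymptotically exact.

*Many responses.* With no restriction on the schedule, steering is impossible if $(r-1)\Gamma>\log r$. It is possible if $(r-1)\Gamma\le(\frac12-\varepsilon)\log r$ and $r\ge r_0(\varepsilon)$. With a smaller absolute constant in place of $\frac12-\varepsilon$, it is possible for every $r$ (Theorem 8.1). We do not determine the exact constant in this second problem.

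Some special cases have a long history. For one subject and two responses, the attainable probabilities form an interval when $\theta\le\frac12$ and a Cantor set otherwise; see Karlin [11]. For one subject and more responses they form an overlapping Sierpiński simplex. This is the whole simplex when $\theta\le1/r$, and Broomhead, Montaldi, and Sidorov [2] showed that for $r=3$ it has interior points up to $\theta\approx0.352$. For two responses and several subjects one obtains the simultaneous expansions of Güntürk [7] and of Dajani, Jiang, and Kempton [3]. In our terms, Hare and Sidorov [8] proved that steering is then possible if $\Gamma\le(\log2)/d$. Their theorem concerns general matrices, and they asked whether the dependence on $d$ is necessary. The counting bound has counterparts in quantization [12] and in the data-rate theorems of control [14]. In the latter, however, the control values are freely designed, whereas here the learning axioms fix them.

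Our construction uses the *timing* of reinforcements. We first allow reinforcements at real times. We then move them one at a time to whole trials, compensating exactly by moving those not yet fixed. The idea of passing rounding errors along through a filter with prescribed zeros comes from [6] and [7], where amplitudes are rounded and the problem is linear. Rounding times is nonlinear, and the main step is an estimate, independent of $d$, showing that the compensation is stable when the times are disturbed (Theorem 4.2). With many responses we must also keep two reinforcements from claiming the same trial.

## 2. Basic Notions

Logarithms are natural, and $\|\cdot\|$ is the supremum norm. We put

$$m=r-1,\qquad \lambda_j=1-\theta_j=e^{-\gamma_j},\qquad \Gamma=\gamma_1+\dots+\gamma_d .$$

The $\theta_j$ are assumed throughout to be distinct and to lie in $(0,1)$. Distinctness is necessary, since subjects with equal parameters have equal limiting probabilities.

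Let $p^{(j)}_{i,n}$ be the probability that subject $j$ makes response $A_i$ on trial $n$. By the axioms of [4],

$$p^{(j)}_{i,n+1}=\begin{cases}\lambda_jp^{(j)}_{i,n}+\theta_j&\text{if }A_i\text{ is reinforced on trial }n,\\ \lambda_jp^{(j)}_{i,n}&\text{if another response is reinforced.}\end{cases}\tag{2.1}$$

Nonreinforced trials change nothing and will not be counted. It is enough to follow $A_1,\dots,A_m$, and it is convenient to number trials backward from the present.

**DEFINITION 2.1.** *A **history** is a sequence $w=(w_0,w_1,\dots)$ with terms in $\{1,\dots,r\}$. Its **profile** is the point $\Pi(w)\in\mathbb R^{md}$ with coordinates*

$$\Pi_{ij}(w)=\theta_j\sum_{t:\,w_t=i}\lambda_j^t\qquad(1\le i\le m,\ 1\le j\le d).$$

*A set $W$ of histories **steers** the group if $\Pi(W)$ has nonempty interior.*

Suppose the experimenter reinforces the responses numbered $w_{n-1},\dots,w_1,w_0$, in that order. Then by (2.1), $p^{(j)}_{i,n+1}$ is within $\lambda_j^n$ of $\Pi_{ij}(w)$, whatever the initial probabilities.

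**DEFINITION 2.2.**

(i) *$X$ is the set of all histories.*

(ii) *$X(\rho)$ is the set of histories in which each of $1,\dots,m$ has upper density at most $\rho$.*

(iii) *$X_T$ is the set of histories in which each of $1,\dots,m$ occurs exactly once in every block $\{nT,\dots,nT+T-1\}$, $n\ge0$.*

(iv) *The **critical frequency** $\rho^*$ is the infimum of the $\rho>0$ for which $X(\rho)$ steers the group.*

Note that $X_T\subset X(1/T)$. All our constructions use block histories.

## 3. Limits Imposed by Counting

We begin with the necessary conditions, which are of a standard kind. Write $H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$.

**THEOREM 3.1.** *The following sets have Lebesgue measure zero:*

(i) *$\Pi(X)$, if $m\Gamma>\log r$;*

(ii) *$\Pi(X_T)$, if $T\Gamma>\log T$;*

(iii) *$\Pi(X(\rho))$, if $\rho<\frac12$ and $\Gamma>H(\rho)$.*

PROOF. The first $n$ terms of $w$ confine $\Pi_{ij}(w)$ to an interval of length $\lambda_j^n$. Thus $\Pi(X)$ is covered by $r^n$ boxes of volume $e^{-nm\Gamma}$, which gives (i).

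For the other parts it suffices to treat the projection on the $d$ coordinates with $i=1$. In (ii) this projection is covered by $T^n$ boxes of volume $e^{-nT\Gamma}$. In (iii) choose $\rho'\in(\rho,\frac12)$ with $H(\rho')<\Gamma$. There are at most $e^{nH(\rho')}$ subsets of $\{0,\dots,n-1\}$ with at most $\rho'n$ elements. Each determines a box of volume $e^{-n\Gamma}$, and every point of the projection lies in one of these boxes for all large $n$. The total volume tends to zero. Q.E.D.

## 4. General Theorems on Compensation

Fix a block length $T$ and measure time in blocks. Put

$$a_j=T\gamma_j,\qquad\Lambda=\sum_ja_j=T\Gamma,\qquad v(t)=(e^{-a_1t},\dots,e^{-a_dt}).$$

Apart from fixed factors, $v(t)$ is the effect on the group of one reinforcement of age $t$. The first theorem expresses $v(0)$ through older effects, with coefficients whose total size is not much more than $e^\Lambda$.

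**THEOREM 4.1.** *For each integer $q\ge1$ there is a constant $C_q\ge3$, depending only on $q$, with the following property. There are a set $S$ of $d$ positive integers and real numbers $b_k$, $k\in S$, such that*

$$v(0)=\sum_{k\in S}b_kv(k),\qquad\sum_{k\in S}k^q|b_k|\le C_q(1+\Lambda)^{q+1}e^\Lambda.\tag{4.1}$$

PROOF. In this proof $C$ denotes constants depending only on $q$. Let $\mu_j=e^{-a_j}$ and $Q=q+1$. We use the familiar device of smoothing a Blaschke product at the point where its zeros may accumulate:

$$B(z)=\prod_{j=1}^d\frac{\mu_j-z}{1-\mu_jz},\qquad F(z)=e^\Lambda(1-z)^{2Q}B(z)=\sum_{k\ge0}F_kz^k .$$

The function $F$ is analytic near the closed unit disc, $F_0=1$, and $F(\mu_j)=0$ for every $j$. Hence

$$v(0)=-\sum_{k\ge1}F_kv(k).\tag{4.2}$$

Let $|z|=1$, $z\ne1$. Then $|B(z)|=1$ and $|1-\mu_jz|=|z-\mu_j|\ge|1-z|/2$. Also $B'=RB$, where

$$R(z)=\sum_j\frac{1-\mu_j^2}{(z-\mu_j)(1-\mu_jz)} .$$

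Since $1-\mu_j^2\le2a_j$ and $|1-z|\le2$, we have $|R^{(l)}(z)|\le C\Lambda|1-z|^{-2l-2}$ for $l<Q$. Induction with Leibniz's rule gives

$$|B^{(l)}(z)|\le C(1+\Lambda)^l|1-z|^{-2l}\qquad(l\le Q).$$

Consequently $F$ and $F^{(Q)}$ are bounded on the unit circle by $C(1+\Lambda)^Qe^\Lambda$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_{k\ge1}k^q|F_k|\le\Big(\sum_{k\ge1}k^{-2}\Big)^{1/2}\Big(\sum_{k\ge1}k^{2Q}F_k^2\Big)^{1/2}\le C(1+\Lambda)^Qe^\Lambda .$$

It remains to shorten (4.2). The vectors $v(1),\dots,v(d)$ form a basis. Expressing a sufficiently remote tail of (4.2) in this basis, we obtain a finite representation whose weighted sum is larger by at most 1. If more than $d$ coefficients are nonzero, the corresponding vectors satisfy a linear relation. Add a multiple of that relation, in a direction in which the weighted sum does not increase, until a coefficient vanishes. Repeating this leaves at most $d$ terms, and we enlarge $S$ to $d$ elements if necessary. Q.E.D.

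For the rest of this section and the next we fix $q$, $S$, and the $b_k$ as in Theorem 4.1. We also fix any number $D\ge C_q(1+\Lambda)^{q+1}e^\Lambda$, and put

$$L=\log D,\qquad\eta=\frac1{34L}.\tag{4.3}$$

Then $L\ge\max(1,\Lambda)$.

The next theorem says that (4.1) survives when the times are disturbed by as much as $\eta$. The order of this tolerance, $1/\log D$ rather than a negative power of $D$, is what will give the exact constant in Section 6.

**THEOREM 4.2.** *For every real sequence $x=(x_0,x_1,\dots)$ with $\|x\|\le\frac14$ there are unique numbers $b_k(x)$, $k\in S$, such that*

$$v(x_0)=\sum_{k\in S}b_k(x)\,v(k+x_k).\tag{4.4}$$

*They are smooth functions of finitely many coordinates of $x$. If $\|x\|,\|y\|\le\eta$, then*

$$|b_k(x)|\le3k|b_k|,\qquad|b_k(x)-b_k(y)|\le\frac3\eta\,k^2|b_k|\,\|x-y\|.\tag{4.5}$$

PROOF. We use the formula of Harish-Chandra [9] and Itzykson and Zuber [10]; its use for determinants of exponentials is developed in [5]. For real $t=(t_1,\dots,t_d)$ it states that

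$$\det\big(e^{-a_jt_l}\big)=\frac{\prod_{j<j'}(a_j-a_{j'})}{1!\,2!\cdots(d-1)!}\;\prod_{l<l'}(t_{l'}-t_l)\;J(t),$$

where

$$J(t)=\int\exp\Big(-\sum_{j,l}a_jt_l|U_{jl}|^2\Big)\,dU$$

and $dU$ is the Haar probability measure on the unitary group of order $d$. The function $J$ is positive and decreasing in each variable. Since $\sum_l|U_{jl}|^2=1$,

$$|\log J(t)-\log J(t')|\le\Lambda\|t-t'\|.\tag{4.6}$$

Put $t_l=l+x_l$ and $t=(t_l)_{l\in S}$, and let $t^k$ be $t$ with $t_k$ replaced by $t_0$. The $t_l$ are distinct, so (4.4) has a unique solution. By Cramer's rule it is

$$b_k(x)=\frac{J(t^k)}{J(t)}\prod_{l\in S,\ l\ne k}\frac{t_l-t_0}{t_l-t_k}.\tag{4.7}$$

In particular $b_k(x)$ is smooth and has constant sign.

We first use (4.7) to show that $S$ is sparse. Take $x=0$ and $k=k_0=\min S$. The ratio of the $J$'s is at least 1, and therefore

$$D\ge|b_{k_0}|\ge\prod_{l\in S,\ l\ne k_0}\frac l{l-k_0}\ge\exp\sum_{l\in S,\ l\ne k_0}\frac1l .$$

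Thus, however large $d$ may be,

$$\sum_{l\in S}\frac1l\le1+L.\tag{4.8}$$

For any $k\in S$, separating the terms with $l\le2k$ from the others, we deduce

$$\sum_{l\in S,\ l\ne k}\frac1{|l-k|}\le2(1+\log k)+2(1+L).\tag{4.9}$$

Now replace $x$ by $y$ in (4.7). A difference $t_l-t_{l'}$ has modulus at least $|l-l'|/2$ and changes by at most $2\|x-y\|$. The logarithm of its modulus therefore changes by at most $4\|x-y\|/|l-l'|$. By (4.6), (4.8), and (4.9),

$$\Big|\log\frac{b_k(x)}{b_k(y)}\Big|\le(2\Lambda+20+12L+8\log k)\|x-y\|\le\frac{1+\log k}\eta\,\|x-y\| .$$

Taking $y=0$ gives the first inequality of (4.5). The second follows from the first, the mean value theorem, and $1+\log k\le k$. Q.E.D.

## 5. Recursive Adjustment of Reinforcement Times

We now describe how the reinforcements of one response can be moved without changing their total effect on any subject.

**DEFINITION 5.1.** *A **plan** is a real sequence $x$ with $\|x\|\le\eta$. Its **value** is $V(x)=\sum_{n\ge0}v(n+x_n)$. The **move at $n$ by the amount $e$** is the motion, during one unit of an auxiliary time, given by*

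$$\dot x_n=e,\qquad\dot x_{n+k}=-e\,b_k(x_n,x_{n+1},\dots)\quad(k\in S),\tag{5.1}$$

*with all other coordinates fixed.*

*A **run** starts from a plan $y$ and makes moves at $0,1,2,\dots$ by amounts $e_0,e_1,e_2,\dots$. We write $\Phi_n(y;e)$ for the $n$th coordinate just before the move at $n$.*

Thus $\Phi_n$ depends only on $y$ and $e_0,\dots,e_{n-1}$, and we may choose $e_n$ after seeing it. The $n$th coordinate does not change after its own move.

**THEOREM 5.2.** *Suppose $\|y\|\le\eta/4$ and $|e_n|\le\alpha\le\eta/(12D)$ for all $n$. Then the run is well defined and stays within $4D\alpha$ of $y$. The final plan, $x_n=\Phi_n(y;e)+e_n$, satisfies $V(x)=V(y)$.*

PROOF. Each move is governed by a smooth differential equation in finitely many variables. As long as the sequence is a plan, (4.5) shows that the total distance traveled by any coordinate is at most

$$\alpha\Big(1+3\sum_{k\in S}k|b_k|\Big)\le4D\alpha\le\eta/3 .$$

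The norm therefore never exceeds $7\eta/12$, and every move can be completed.

During the move at $n$, the $j$th component of $V$ has derivative

$$-e_na_je^{-a_jn}\Big[e^{-a_jx_n}-\sum_{k\in S}b_k(x_n,x_{n+1},\dots)\,e^{-a_j(k+x_{n+k})}\Big],$$

which vanishes by (4.4). The successive plans converge coordinatewise to $x$, and dominated convergence gives $V(x)=V(y)$. Q.E.D.

The problem of steering is now reduced to bringing the reinforcements onto different whole trials.

**THEOREM 5.3.** *Let $c_1,\dots,c_m$ be real and let $0<\delta\le\eta/4$. Suppose that from any plans $y_1,\dots,y_m$ of norm at most $\delta$ one can make runs as in Theorem 5.2, with final plans $x_1,\dots,x_m$, such that for each $n$ the numbers*

$$\tau_{i,n}=c_i+Tx_{i,n}\qquad(1\le i\le m)$$

*are distinct integers in $[0,T)$. Then $X_T$ steers the group.*

PROOF. Define $w\in X_T$ by putting $i$ at the places $nT+\tau_{i,n}$ and $r$ elsewhere. Then

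$$\Pi_{ij}(w)=\theta_j\lambda_j^{c_i}V_j(x_i)=\theta_j\lambda_j^{c_i}V_j(y_i).\tag{5.2}$$

The derivative of $V$ at $0$ with respect to its first $d$ arguments is the matrix $(-a_je^{-a_jn})$, $0\le n<d$. It is nonsingular because the $a_j$ are positive and distinct. Hence $V(y_i)$ ranges over a neighborhood of $V(0)$, independently for each $i$. Q.E.D.

The last theorem of this section, which is needed only in Section 7, says that a run gradually forgets its early amounts.

**THEOREM 5.4.** *Let $q\ge4$ and $\omega_\nu=(1+\nu)^{2-q}$. Suppose that $\|y\|,\|y'\|\le\eta/4$ and that all the amounts $e_n,e_n'$ are bounded in modulus by $\alpha\le2^{-2q-1}\eta/D$. Then*

$$|\Phi_n(y;e)-\Phi_n(y';e')|\le2\|y-y'\|+2^{q+1}D\sum_{\nu=1}^n\omega_\nu|e_{n-\nu}-e'_{n-\nu}|.\tag{5.3}$$

PROOF. Carry out the two runs simultaneously. Let $f_n=|e_n-e'_n|$, and let $u_n$ be the greatest difference between them, during the move at $n$, in any coordinate $l\ge n$.

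Consider such a coordinate $l$ during the move at $n-\nu$, where $0\le\nu\le n$, and put $k=l-n+\nu\ge\nu$. If $k\in S$, then $k^2|b_k|\le Dk^{2-q}\le2^{q-2}D\omega_\nu$. By (4.5), the two velocities of this coordinate differ by at most

$$2^qD\omega_\nu\Big(f_{n-\nu}+\frac\alpha\eta u_{n-\nu}\Big).$$

The same bound holds when $k\notin S$, including $k=0$. Integrating, and writing $*$ for convolution of sequences, we obtain

$$u\le\|y-y'\|+2^qD\,\omega*f+\kappa\,\omega*u,\qquad\kappa=2^{-q-1}.\tag{5.4}$$

Now $\sum\omega_\nu\le2$, and splitting the convolution at its midpoint gives $\omega*\omega\le2^q\omega$. It follows that

$$U=2\|y-y'\|+2^{q+1}D\,\omega*f$$

satisfies (5.4) with the inequality reversed. Since $\kappa\omega_0<1$, induction on $n$ gives $u_n\le U_n$. Finally, $\Phi_n$ does not depend on the $n$th amount, so in estimating it we may take $f_n=0$. Q.E.D.

## 6. The Case of Rare Reinforcement

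When the blocks are long enough, each response can be given its own part of the block, and no conflicts arise.

**THEOREM 6.1.** *There is an absolute constant $C$ such that $X_T$ steers the group whenever*

$$T\ge C(m+\Lambda)(1+\Lambda)^2e^\Lambda,\qquad\Lambda=T\Gamma.\tag{6.1}$$

*Moreover, put $c_i=(i-\frac12)T/m$, and let $t_{i,n}$ be any real numbers with*

$$|t_{i,n}-nT-c_i|\le\frac T{C(m+\Lambda)}.$$

*Under (6.1) there is a history $w\in X_T$ with $\Pi_{ij}(w)=\theta_j\sum_{n\ge0}\lambda_j^{t_{i,n}}$ for all $i$ and $j$.*

PROOF. Take $q=1$ and $D=C_1(1+\Lambda)^2e^\Lambda$. Then $1/\eta$ is at most a constant times $1+\Lambda$. If $C$ is large enough, (6.1) implies

$$\frac1{2T}\le\frac\eta{12D},\qquad T>8mD,$$

and the plans $y_{i,n}=(t_{i,n}-nT-c_i)/T$ have norm at most $\min(\eta/4,\,1/(4m))$.

For each $i$, choose the amounts successively so that $c_i+T(\Phi_n+e_n)$ is an integer nearest to $c_i+T\Phi_n$. Then $|e_n|\le1/(2T)$, and by Theorem 5.2 the final plan satisfies

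$$\|x_i\|\le\frac1{4m}+\frac{2D}T<\frac1{2m}.$$

The integer $\tau_{i,n}$ therefore lies strictly between $(i-1)T/m$ and $iT/m$. Theorem 5.3 and equation (5.2) give both assertions. Q.E.D.

The second assertion says that, near the evenly spaced schedule, nothing is lost by confining reinforcement to whole trials. Any profile obtainable with real times is obtainable exactly, for all the subjects at once.

For two responses, $\Pi(X_T)$ is the attractor of $T$ affine maps of $\mathbb R^d$ with a common linear part of determinant $e^{-\Lambda}$. It has measure zero if $Te^{-\Lambda}<1$. By Theorem 6.1 it has interior points if $T\ge2$ and $Te^{-\Lambda}\ge C'(\log T)^3$, where $C'$ is absolute. The narrowness of this gap determines the critical frequency among all schedules, whether or not they are arranged in blocks.

**THEOREM 6.2.** *For each $r\ge2$ there is a $\Gamma_0(r)>0$ such that, for any number of subjects with distinct learning parameters and $\Gamma\le\Gamma_0(r)$,*

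$$\log\frac1\Gamma-4\log\log\frac1\Gamma\ \le\ \frac\Gamma{\rho^*}\ \le\ \log\frac1\Gamma+2\log\log\frac1\Gamma.\tag{6.2}$$

PROOF. Put $u=\log(1/\Gamma)$, which we may suppose large and at least $m$. Let $T=\lfloor(u-3\log u)/\Gamma\rfloor$. Then $\Lambda\le u$ and $e^\Lambda\le u^{-3}/\Gamma$. The right side of (6.1) is at most $8C/\Gamma$, which is less than $T$ for large $u$. Hence $\rho^*\le1/T$, and the first inequality follows.

Conversely, suppose $X(\rho)$ steers the group and $0<\rho<\frac12$. Theorem 3.1 gives

$$\Gamma\le H(\rho)\le\rho\log(e/\rho).$$

With $R=\Gamma/\rho$ this says $R-\log R\le1+u$. For large $u$ it follows that $R\le u+2\log u$. Q.E.D.

A reinforcement of frequency $\rho$ carries about $\log(1/\rho)$ units of information in its position. Theorem 6.2 shows that asymptotically all of this information can be used to set response probabilities, however $\Gamma$ is divided among the subjects.

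## 7. The Case of Many Response Alternatives

If $m$ is comparable to $T$, separate parts of the block leave each reinforcement only a bounded number of positions. To retain the logarithmic gain we must let the responses share the block. We shall keep them apart by delays, a device familiar from scheduling theory [13]. Independent random delays could eventually produce a conflict, so we choose them by a rounding theorem. It is a standard variant of the theorem of Beck and Fiala [1], and we include the proof.

**THEOREM 7.1.** *For $1\le i\le m$ and $1\le\xi\le h$, let $u_{i\xi}$ be finitely supported nonnegative vectors, each with coordinate sum at most $K$, where $K>0$. There are choices $\xi_1,\dots,\xi_m$ such that, in every coordinate,*

$$\sum_iu_{i\xi_i}\le\frac1h\sum_{i,\xi}u_{i\xi}+2K .$$

PROOF. Give each pair $(i,\xi)$ the weight $1/h$. Call a pair *free* while its weight is strictly between 0 and 1. Call a coordinate *heavy* while the unweighted sum of the vectors of free pairs exceeds $2K$ in that coordinate.

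If there are $f>0$ free pairs, fewer than $f/2$ coordinates are heavy. At most $f/2$ indices $i$ have a free pair, since the weights for each $i$ add to 1. We can therefore vary the free weights along a line while preserving the total for each $i$ and the weighted sum in each heavy coordinate. Do so until another weight reaches 0 or 1, and repeat.

At the end each $i$ has one pair of weight 1. The weighted sum in a coordinate is constant while that coordinate is heavy, and changes by at most $2K$ afterward. Q.E.D.

**THEOREM 7.2.** *For each $\varepsilon\in(0,\frac12)$ there is a $T_0(\varepsilon)$ with the following property. If $T\ge T_0(\varepsilon)$, $1\le m\le(1-\varepsilon)T$, and*

$$T\Gamma\le(1-\varepsilon)\log T-\tfrac12\log m,\tag{7.1}$$

*then $X_T$ steers the group, for any number of subjects with distinct learning parameters.*

PROOF. All asymptotic statements refer to $T\to\infty$ with $\varepsilon$ fixed. They are uniform in $m$, $d$, and the $\theta_j$.

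*Choice of constants.* Take

$$q=3+\lceil10/\varepsilon\rceil,\qquad D=T^{1-\varepsilon/2}/\sqrt m .$$

By (7.1), $D\ge C_q(1+\Lambda)^{q+1}e^\Lambda$ for large $T$, so Sections 4 and 5 apply. Since $T^{1/4}\le D\le T$, the number $\eta$ is of order $1/\log T$. Put

$$s=\frac{(1-\varepsilon/2)T}m,\qquad c_i=\frac{\varepsilon T}4+is .$$

Then $1/s\le1-\varepsilon/2$, and the $c_i$ lie between $\varepsilon T/4$ and $(1-\varepsilon/4)T$. Finally let

$$N=\lceil T^{\varepsilon/10}\rceil,\qquad g=N^2,\qquad\ell=N^3(D+s),\qquad h=\lceil N\ell/s\rceil .$$

Because $D^2/s\le2T^{1-\varepsilon}$,

$$hD\le2N^4(D+D^2/s)=O(T^{1-\varepsilon/10})=o(\eta T).\tag{7.2}$$

Thus Theorems 5.2 and 5.4 apply to amounts bounded by $\alpha=2h/T$.

We use two partitions of the line. A *cell* is an interval $[kg,(k+1)g)$ and a *segment* is an interval $[k\ell,(k+1)\ell)$, with $k$ an integer. Each cell contains $g$ integers.

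*Due times and forecasts.* Let initial plans $y_i$ be given, with $\|y_i\|\le1/T$. In block $n$ we shall choose, for each response $i$, a delay $\xi_{i,n}\in\{1,\dots,h\}$ and an amount $e_{i,n}$ such that

$$|Te_{i,n}-\xi_{i,n}|\le g.\tag{7.3}$$

Since $g\le h$, these amounts are bounded by $\alpha$.

Define the *due time* and the *forecast* of response $i$ in block $n$ by

$$z_{i,n}=c_i+T\Phi_n(y_i;e_i),\qquad z^*_{i,n}=c_i+T\Phi_n(0;e^*).$$

Here $e^*_k=\xi_{i,k}/T$ for $\max(0,n-N)\le k<n$, and the earlier $e_k^*$ are zero. Thus $z^*_{i,n}-c_i$ is a function of the preceding $N$ delays of response $i$, and it is the same function for every $i$.

If (7.3) has held in all earlier blocks, Theorem 5.4 gives

$$|z_{i,n}-z^*_{i,n}|\le2+2^{q+1}D\,(2g+2hN^{3-q})\le\ell\tag{7.4}$$

for large $T$. For the last inequality we used $hD\le T\le N^{q-3}$ and $\ell\ge NDg$.

For a block $k$ and a segment $I$, let $M(k,I)$ be the expected number of forecasts $z^*_{i,k}$ in $I$. The expectation holds the delays already chosen fixed, and treats all others as independent and uniform on $\{1,\dots,h\}$. Before any choice is made, $z^*_{i,k}-c_i$ has the same distribution for all $i$. Since the $c_i$ are spaced $s$ apart, initially

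$$M(k,I)\le\ell/s+1.\tag{7.5}$$

*Choice of the delays.* Suppose that blocks $0,\dots,n-1$ have been completed by the procedure about to be described. For each $i$ and each possible delay $\xi$, form a vector $u_{i\xi}$ with two kinds of coordinates:

(a) for each cell, the indicator that $z_{i,n}+\xi$ lies in that cell;

(b) for each $k$ with $n<k\le n+N$ and each segment $I$, the probability that $z^*_{i,k}\in I$, given the earlier delays and $\xi_{i,n}=\xi$.

The coordinates add to $N+1$. Choose the $\xi_{i,n}$ by Theorem 7.1.

By the coordinates (b), this choice increases each $M(k,I)$ by at most $2(N+1)$. A given $M(k,I)$ is affected by at most $N$ blocks. The forecasts for block $n$ are completely determined by the earlier blocks. Hence, by (7.5), the actual number of them in any segment is at most

$$\ell/s+1+2N(N+1)=(1+o(1))\,\ell/s,\tag{7.6}$$

where we used $\ell/s\ge N^3$.

*Absence of conflicts.* Fix a cell. By (7.4), $z_{i,n}+\xi$ can fall in it only if $z^*_{i,n}$ lies in a certain interval of length $h+g+2\ell$. This interval meets at most $(h+g)/\ell+4$ segments. For each $i$, at most $g$ of the $h$ delays lead into the cell. By (7.6) and the coordinates (a), the number of responses sent into the cell is therefore at most

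$$(1+o(1))\,\frac gh\cdot\frac{h+g+4\ell}s+2(N+1).$$

We have $1/s\le1-\varepsilon/2$, $g/h\le N^{-2}$, $\ell/(sh)\le1/N$, and $N=o(g)$. The bound is thus at most $(1-\varepsilon/2+o(1))g$, which is less than $g$ for large $T$.

We can consequently assign distinct integers $\tau_{i,n}$ to the responses, each in the cell containing $z_{i,n}+\xi_{i,n}$. Set

$$e_{i,n}=(\tau_{i,n}-z_{i,n})/T .$$

Then (7.3) holds, and block $n$ is complete. None of our requirements on $T$ depends on $n$, so the construction continues indefinitely.

The final plans satisfy $\tau_{i,n}=c_i+Tx_{i,n}$. Since $|x_{i,n}|\le\eta<\varepsilon/4$, these integers lie in $[0,T)$, and Theorem 5.3 applies with $\delta=1/T$. Q.E.D.

## 8. Applications to Unrestricted and Noncontingent Schedules

Taking blocks only slightly longer than the number of responses, we obtain the result for an experimenter who is under no restriction.

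**THEOREM 8.1.** *Consider any number of subjects with distinct learning parameters in $(0,1)$ and $r\ge2$ response alternatives.*

(i) *If $(r-1)\Gamma>\log r$, the set of attainable profiles has measure zero.*

(ii) *For each $\varepsilon>0$ there is an $r_0(\varepsilon)$ such that this set has nonempty interior whenever $r\ge r_0(\varepsilon)$ and $(r-1)\Gamma\le(\frac12-\varepsilon)\log r$.*

(iii) *There is an absolute constant $c>0$ such that it has nonempty interior whenever $(r-1)\Gamma\le c\log r$.*

PROOF. Part (i) is Theorem 3.1(i).

For (ii) we may suppose $\varepsilon<\frac12$. Let $T=\lceil m/(1-\varepsilon/2)\rceil$. Then $T\ge r$, and $T\le(1+\varepsilon)m$ for large $r$. Hence

$$T\Gamma\le(1+\varepsilon)(\tfrac12-\varepsilon)\log r\le(\tfrac12-\tfrac\varepsilon2)\log T\le(1-\tfrac\varepsilon2)\log T-\tfrac12\log m ,$$

and Theorem 7.2 applies with $\varepsilon/2$ in place of $\varepsilon$.

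For (iii), part (ii) settles all $r\ge r_0(\frac14)$. For each remaining $r$, take $T=\lceil4eCr\rceil$, with $C$ as in Theorem 6.1. Condition (6.1) holds whenever $\Gamma\le1/T$. There are only finitely many such $r$, so one constant $c$ serves for all. Q.E.D.

For a single subject, the theorem shows that the overlapping Sierpiński simplex has interior points for *every* $\theta$ up to $(\frac12-o(1))(\log r)/r$. This exceeds the elementary bound $1/r$ by an unbounded factor, and is asymptotically within a factor of two of the point beyond which the volume must vanish. For two responses, part (iii) removes the dependence on $d$ from the theorem of [8] in the case of positive diagonal matrices.

The theorem also bears on the noncontingent case of [4], in which response $A_k$ is reinforced with fixed probability $\pi_k>0$, independently from trial to trial. Reversing the order of trials shows that the response probabilities of the group converge in distribution to $\Pi(w)$, where $w$ has independent terms with these probabilities. The support of this distribution is $\Pi(X)$. The asymptotic distribution is therefore singular under (i), and its support contains an open set under (ii) or (iii). We make no assertion that it has a density.

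Finally, suppose the learning parameters are distinct but all close to a common value $\theta$, which is small enough that the group sizes below are large. Then $\Gamma$ is approximately $d\theta$. With a fixed number of responses and a small reinforcement frequency $\rho$, the largest group that can be steered has approximately $\rho\log(1/\rho)/\theta$ members. With many responses and unrestricted schedules, its size lies between approximately $(\log r)/(2r\theta)$ and $(\log r)/(r\theta)$. The open set obtained is necessarily thin when two parameters nearly coincide. Whether the factor $\frac12$ can be removed for every choice of distinct learning parameters is not settled here.
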